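\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tor}[1]{\lvert #1\rvert_{\mathbb T}}
\DeclareMathOperator{\Tr}{Tr}

\title{Size and depth of exact fermionic shadow ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fermionic classical shadows on $m$ modes can be collected by measuring a uniformly random perfect matching of the $2m$ Majorana operators. O'Gorman showed that these $(2m-1)!!$ bases give exactly the channel of the full Clifford matchgate group, and conjectured that they can be measured in depth about $m/2$. We determine how far both reductions go. Any equal-weight ensemble with this channel, built from Clifford gates and rotations by rational multiples of $\pi$, has size divisible by the odd part of $\binom{2m}{m}$, and hence at least $4^m/(4m^{3/2})$. Conversely, for large $m$, we prove non-constructively that some set of at most $m^44^m$ matchings gives exactly the same channel and changes the variance of every even observable, in every state, by a factor of only $1\pm O(m^{-1/2})$. We also prove the depth conjecture for Jordan--Wigner qubits on a line. Every matching can be measured with $\lfloor m/2\rfloor+1$ layers of two-qubit gates, and no ensemble of such circuits with the same channel, whatever its gates and weights, uses fewer than $\lceil m/2\rceil$.
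\end{abstract}

\section{Introduction}

A classical shadow protocol measures each copy of a state in a basis drawn from a fixed ensemble and then inverts the resulting channel~\cite{HKP20}. For fermions, the standard ensemble is the group of unitaries that are both Clifford and Gaussian. It was introduced by Zhao, Rubin and Miyake~\cite{ZRM21} for reduced density matrices, and extended to fidelities and overlaps by O'Gorman~\cite{OG22} and Wan et al.~\cite{WHLB23}. The estimators depend on the ensemble only through its channel. Any cheaper ensemble with the same channel can therefore be substituted without changing the post-processing or introducing bias.

O'Gorman found one such ensemble, with $2^{\Theta(m\log m)}$ bases, and conjectured that it halves the circuit depth. Here we find the least size of an equal-weight substitute up to a polynomial factor, for a large class of gates, and the least depth on a line up to one layer.

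\paragraph{Measuring a matching}
Let $\gamma_1,\dots,\gamma_{2m}$ be the Majorana operators of $m$ modes. For $S\subseteq[2m]$, let $\Gamma_S$ be the product of the $\gamma_a$ with $a\in S$, with a phase that makes it Hermitian. An operator is \emph{even} if it lies in the span of the $\Gamma_S$ with $|S|$ even. A distribution over unitaries $U$ defines the channel
\begin{equation}
B\mapsto \E_U\sum_{b\in\{0,1\}^m}\bra{b}UBU^\dagger\ket{b}\;U^\dagger\ket b\bra bU .
\end{equation}
For the Clifford matchgate group, this channel $\mathcal M$ annihilates the odd monomials and satisfies~\cite{ZRM21}
\begin{equation}
\mathcal M(\Gamma_S)=\lambda_k\Gamma_S\quad\text{for }|S|=2k,\qquad \lambda_k=\binom mk\Big/\binom{2m}{2k}.
\end{equation}
We call an ensemble \emph{exact} if its channel is $\mathcal M$.

Let $\Omega$ be the set of perfect matchings of $[2m]$. To \emph{measure} $M\in\Omega$ is to measure the commuting observables $i\gamma_a\gamma_b$ for $\{a,b\}\in M$. Say that $S$ is \emph{closed} under $M$ if it is a union of edges of $M$. The measurement preserves $\Gamma_S$ when $S$ is closed and annihilates it otherwise. So a set of matchings, sampled uniformly, is exact if and only if each $2k$-set is closed under a fraction $\lambda_k$ of its members, for every $k$.

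\begin{theorem}[\cite{OG22}]\label{thm:old}
The set $\Omega$ of all $(2m-1)!!$ perfect matchings is exact.
\end{theorem}

Heyraud, Chomet and Tilly~\cite{HCT24} optimized the number of gates needed to sample this ensemble. We know of no smaller exact ensemble in the literature for general $m$.

\paragraph{The smallest ensemble}
Call a unitary \emph{dyadic} if each of its entries in the occupation basis is an algebraic integer divided by a power of $2$. This class is closed under products. It contains every circuit made of Clifford gates, Toffoli gates, and Pauli or Givens rotations by rational multiples of $\pi$, whether or not the circuit is Gaussian. Let $N_0$ be the largest odd divisor of $\binom{2m}m$.

\begin{theorem}\label{thm:lower}
If the uniform distribution on a list of $N$ dyadic unitaries is exact, then $N_0$ divides $N$. In particular, $N\ge 4^m/(4m^{3/2})$.
\end{theorem}

The proof is a short integrality argument. Our main result is that this obstruction is essentially the only one, even if just matchings are allowed and none may be repeated.

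\begin{theorem}\label{thm:upper}
For all sufficiently large $m$, and every multiple $N$ of $N_0$ with
\[
m^44^m\le N\le(2m-1)!!-m^44^m,
\]
there is an exact set of $N$ distinct perfect matchings.
\end{theorem}

Thus the smallest equal-weight dyadic exact ensemble has size $4^m$ up to a polynomial factor. Of the $(2m-1)!!$ conceivable sizes of an exact set of matchings, only $O(m^{11/2})$ remain undecided.

In the terminology of Bamberg and Klawuhn~\cite{BK25}, exact sets are the $(\lceil m/2\rceil,\lfloor m/2\rfloor)$-factorisations of $K_{2m}$. They characterize such sets spectrally and derive divisibility conditions for them. Two classical examples attain $N=N_0$: a $1$-factorisation of $K_6$, with $5$ matchings, and Cameron's hyperoval construction on $K_{10}$, with $63$ (see~\cite[Section 4]{BK25}).

The closest general existence result is that of Kuperberg, Lovett and Peled~\cite[Theorem 2.4]{KLP17}. It requires $N$ to exceed the sixth power of the number of linear constraints. Combined with Lemma~\ref{lem:lattice} below, it would give ensembles of size $4096^m\operatorname{poly}(m)$. We keep their use of symmetry and of short integer relations, but replace their local limit theorem by a rounding lemma. The lemma says that real weights on $4^m\operatorname{poly}(m)$ random matchings can be rounded to nearby integers without changing the channel at all, provided the obvious integrality conditions hold. Local trades among matchings then realize the integer weights without repetition. The proofs are in Appendix~\ref{sec:size}.

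\begin{remark}
Exactness squares the cost. Since $\lambda_k\ge2^{-m}$ \cite[Fact 1]{OG22}, a Chernoff bound shows that $O(m2^m/\epsilon^2)$ random matchings reproduce all eigenvalues to relative error $\epsilon$. Theorem~\ref{thm:lower} does not cover unequal weights or arbitrary rotation angles. In that generality we know only that $2^{m-1}$ bases are necessary, because $\mathcal M$ has rank $2^{2m-1}$, and that $\frac12\binom{2m}m$ weighted matchings suffice, by Carath\'eodory's theorem. We leave that gap open. The sets in Theorem~\ref{thm:upper} are not explicit.
\end{remark}

\paragraph{Variance}
For an even operator $H$, the estimator of $\Tr[H\rho]$ from the observed basis state $\ket\phi$ is $\hat h=\bra\phi\mathcal M^{-1}(H)\ket\phi$. Exactness makes it unbiased, but does not determine its variance. The next theorem, proved in Appendix~\ref{sec:variance}, shows that the small ensembles can be chosen to lose almost nothing.

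\begin{theorem}\label{thm:variance}
\begin{enumerate}
\item[(a)] For all sufficiently large $m$, there is an exact set of at most $m^44^m$ matchings with the following property. For every state and every even $H$, the second moment and the variance of $\hat h$ are within a factor $1\pm O(m^{-1/2})$ of their values under $\Omega$. The implied constant is absolute.
\item[(b)] If the uniform distribution on a list of $N$ matchings is exact and has precisely the same second moments as $\Omega$, for all states and even observables, then $N\ge e^{(2-o(1))m}$.
\end{enumerate}
\end{theorem}

By part (a), the variance bounds of~\cite{ZRM21,OG22,WHLB23} carry over up to a factor $1+o(1)$. Since $e^2>4$, part (b) shows that some error in the second moments is unavoidable at this size.

\paragraph{The shallowest circuits}
O'Gorman conjectured that passing from the group to matchings reduces the depth from about $m$ to about $m/2$. We take the standard setting in which the modes are Jordan--Wigner encoded on a line of $m$ qubits. A layer consists of two-qubit gates on disjoint neighboring pairs, and single-qubit gates are free. Connectivity matters: all-to-all circuits can be far shallower~\cite{WCL26}. On a line, Langer et al.~\cite{LMGPK26} give a standard form for Gaussian state preparation with depth up to $m-1$, and show that the depth is governed by the bandwidth of the covariance matrix.

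\begin{theorem}\label{thm:depth}
Let $m\ge2$. Every perfect matching can be measured using $\lfloor m/2\rfloor+1$ brickwork layers of two-qubit Clifford matchgates. Conversely, every exact ensemble of circuits on these $m$ qubits, with arbitrary two-qubit gates and arbitrary weights, contains a circuit of depth at least $\lceil m/2\rceil$.
\end{theorem}

The bounds agree for odd $m$ and differ by one for even $m$. The circuits come from a greedy rule given in Appendix~\ref{sec:depth}. The rule applies to every matching, so the ensembles of Theorem~\ref{thm:variance}(a) are nearly optimal in size and depth simultaneously.

\appendix
\section{Size of an exact ensemble}\label{sec:size}

\subsection{Additional notation}

For $f:\Omega\to\R$, write $\E f$ for its uniform average and $\|f\|_1=\E|f|$. Let $e_S(M)$ be the indicator that $S$ is closed under $M$, and set
\[
\F=\operatorname{span}_\R\{e_S:S\subseteq[2m]\},\qquad \F_\Z=\F\cap\Z^\Omega,\qquad D=\dim\F,\qquad d=4^m .
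\]
The space $\F$ contains the constants and is invariant under the transitive action of $S_{2m}$ on $\Omega$. A set $\mathcal P\subseteq\Omega$ is exact and has size $N$ if and only if
\begin{equation}\label{eq:design}
\sum_{M\in\mathcal P}f(M)=N\,\E f\qquad\text{for all }f\in\F.
\end{equation}

Let $k(\cdot,\cdot)$ be the symmetric reproducing kernel of $\F$, so that $f(M)=\E[k(M,\cdot)f]$ for $f\in\F$. Transitivity and Cauchy--Schwarz give
\begin{equation}\label{eq:kernel}
\E\,k(M,\cdot)^2=k(M,M)=D,\qquad |k(M,M')|\le D .
\end{equation}

For $A\subseteq[2m]$, let $c_A(M)$ be the indicator that every edge of $M$ has exactly one end in $A$. It vanishes unless $|A|=m$, and then $\E c_A=2^m/\binom{2m}m$. Put $s_a=-1$ for $a\in A$ and $s_a=1$ otherwise. Then
\begin{equation}\label{eq:fourier}
c_A(M)=\prod_{\{a,b\}\in M}\frac{1-s_as_b}2=2^{-m}\sum_{|S|\text{ even}}(-1)^{|S|/2}\Big(\prod_{a\in S}s_a\Big)e_S(M).
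\end{equation}
By Fourier inversion in $s$, the functions $c_A$ also span $\F$.

Finally, choose three edges $\{a_i,b_i\}$ of a matching $M$, each with an orientation. For $\tau\in S_3$, let $M^\tau$ be obtained by replacing them with the edges $\{a_i,b_{\tau(i)}\}$. The associated \emph{trade relation} is
\begin{equation}\label{eq:trade}
\sum_{\tau\in S_3}\operatorname{sgn}(\tau)f(M^\tau)=0 .
\end{equation}
We write $\tor t$ for the distance from $t$ to $\Z$. All implied constants are absolute.

\subsection{Useful facts}

The following published results are used without proof.

\begin{fact}[Second fundamental theorem for $O(2)$ {\cite[Chapter II]{Wey39}}]\label{fact:weyl}
For a nondegenerate symmetric bilinear form on $\mathbb C^2$, the ideal of polynomial relations among the products $(v_a,v_b)$ is generated by the $3\times3$ minors of the symmetric matrix of these products.
\end{fact}

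\begin{fact}[Symmetrization, contraction and Bernstein's inequality {\cite{LT91,BLM13}}]\label{fact:emp}
Let $X_1,\dots,X_n$ be i.i.d.\ on a finite set, and let $\varepsilon_i$ be independent random signs. For a bounded class of functions $f$, and for $g(t)=t$ or $g(t)=|t|$,
\[
\E\sup_f\Big|\sum_i\big(g(f(X_i))-\E g(f(X_i))\big)\Big|\le4\,\E\sup_f\Big|\sum_i\varepsilon_if(X_i)\Big|.
\]
Also, suppose each of $Y_1,\dots,Y_J$ is a sum of $n$ independent centered variables with variance at most $v$ and modulus at most $b$. Then $\E\max_j|Y_j|=O(\sqrt{nv\log2J}+b\log2J)$.
\end{fact}

\begin{fact}[Gram--Schmidt walk \cite{BDGL19}]\label{fact:gs}
Given vectors $v_i$ of Euclidean norm at most $1$ and numbers $p_i\in[0,1]$, there are random $q_i\in\{0,1\}$ such that the inner product of $\sum_i(q_i-p_i)v_i$ with any fixed unit vector is $O(1)$-subgaussian.
\end{fact}

\begin{fact}[Matrix Chernoff bound \cite{Tro12}]\label{fact:chernoff}
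Let $X_1,\dots,X_n$ be i.i.d.\ $r\times r$ matrices with $0\preceq X_i\preceq bI$ and $\E X_i=I$. For $0<\epsilon\le1$, the probability that $\|\frac1n\sum_iX_i-I\|>\epsilon$ is at most $2r\exp(-\epsilon^2n/(3b))$.
\end{fact}

\subsection{The lattice of constraints}

\begin{lemma}\label{lem:lattice}
\begin{enumerate}
\item[(i)] The $c_A$ with $|A|=m$ and $1\in A$ form a basis of $\F$. Hence $D=\frac12\binom{2m}m\le d$.
\item[(ii)] If $f\in\F_\Z$, then $N_0\,\E f\in\Z$.
\item[(iii)] A function lies in $\F$ if and only if it satisfies all trade relations.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_A=\prod_{a\in A}x_a$, and associate with $M$ the polynomial
\[
p_M=\prod_{\{a,b\}\in M}(x_a+x_b)=\sum_Ac_A(M)\,x_A .
\]
For $A=\{a_1,\dots,a_m\}$ with complement $A^c=\{b_1,\dots,b_m\}$, we have
\[
2^{m-1}(x_A+x_{A^c})=\sum_{I\subseteq[m],\ |I|\text{ even}}\ \prod_{i\in I}(x_{a_i}-x_{b_i})\prod_{i\notin I}(x_{a_i}+x_{b_i}).
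\]
Group the differences in pairs and use
\[
(x_a-x_b)(x_{a'}-x_{b'})=(x_a+x_{b'})(x_b+x_{a'})-(x_a+x_{a'})(x_b+x_{b'}).
\]
This gives integers $y_M$ with $\sum_My_Mp_M=2^{m-1}(x_A+x_{A^c})$. Consequently, if $f=\sum_{A'\ni1}\alpha_{A'}c_{A'}$ and $1\in A$, then $\sum_My_Mf(M)=2^{m-1}\alpha_A$. Since $c_A=c_{A^c}$, this proves (i).

If $f$ is integer-valued, the same identity gives $2^{m-1}\alpha_A\in\Z$. So $\binom{2m}m\E f\in\Z$, and the denominator of $N_0\E f$ is a power of $2$. That denominator also divides the odd number $|\Omega|$. This proves (ii).

For (iii), note that $y\in\R^\Omega$ is orthogonal to $\F$ exactly when $\sum_My_Mp_M=0$. With the form $(v,w)=v_1w_2+v_2w_1$ and the vectors $v_a=(x_a,1)$, we have $p_M=\prod_{\{a,b\}\in M}(v_a,v_b)$. By homogeneity, $\F^\perp$ is the space of relations among the $(v_a,v_b)$ that have degree one in each vector. By Fact~\ref{fact:weyl}, it is spanned by $3\times3$ minors on disjoint row and column indices, multiplied by matchings of the remaining indices. These are the relations \eqref{eq:trade}.
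\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Exactness gives, for $|S|=2k$,
\[
N\lambda_k=2^{-m}\sum_U\sum_b\bra bU\Gamma_SU^\dagger\ket b^2 .
\]
The right side is an algebraic integer divided by a power of $2$, and the left side is rational. Hence $N\lambda_k\in\Z[1/2]$ for every $k$.

Averaging \eqref{eq:fourier} over $\Omega$ expresses $2^m/\binom{2m}m$ as a $\Z[1/2]$-linear combination of the $\lambda_k$. Therefore $N/\binom{2m}m\in\Z[1/2]$, which says that $N_0$ divides $N$.

The power of $2$ in $\binom{2m}m$ is $2^\nu$, where $\nu$ is the number of binary ones of $m$. Since $2^\nu\le2m$ and $\binom{2m}m\ge4^m/(2\sqrt m)$, the numerical bound follows.
\end{proof}

\subsection{Upper bound}\label{sec:upper}

From now on $m$ is large. With a sufficiently large integer constant $C_0$, set
\[
n_0=C_0md,\qquad T=\lceil2\log_2|\Omega|\rceil,\qquad n=Tn_0,\qquad K=2\lceil m^{3/2}\rceil,\qquad N_1=\tfrac52Kn .
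\]
Then $n=\Theta(4^mm^2\log m)$ and $N_1=o(m^44^m)$. For a sequence $R=(M_1,\dots,M_n)$, let $\Delta(R)$ be the least number such that, for all $f\in\F$,
\[
\Big|\frac1n\sum_if(M_i)-\E f\Big|\le\Delta(R)\|f\|_1
\qquad\text{and}\qquad
\Big|\frac1n\sum_i|f(M_i)|-\|f\|_1\Big|\le\Delta(R)\|f\|_1 .
\]

The construction needs two properties of random sequences. They are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:sample}
For a uniformly random $R\in\Omega^n$, the expectation of $\Delta(R)$ is $O(m^{-1/2})$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
With probability $1-o(1)$, a uniformly random $R\in\Omega^n$ has the following property. Whenever $x\in\R^n$ satisfies $\sum_ix_if(M_i)\in\Z$ for all $f\in\F_\Z$, there is $z\in\Z^n$ with
\[
\|z-x\|_\infty=O(m)\qquad\text{and}\qquad\sum_iz_if(M_i)=\sum_ix_if(M_i)\quad\text{for all }f\in\F .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
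Theorems~\ref{thm:old} and~\ref{thm:lower} show that $N_0$ divides $|\Omega|$, and \eqref{eq:design} is preserved by taking complements. It therefore suffices to treat multiples $N$ of $N_0$ with $N_1\le N\le|\Omega|/2$.

\emph{Switches.}
Fix a matching $M_0$ and $K$ triples of its edges, no two triples sharing more than one edge. A Latin square supplies $\lfloor m/3\rfloor^2\ge K$ such triples. Orient the edges arbitrarily. Each triple gives a \emph{switch} with two states. The \emph{off} state consists of the two matchings $M_0^\tau$ with $\tau$ a $3$-cycle, and the \emph{on} state of the three with $\tau$ a transposition. By \eqref{eq:trade}, turning a switch on increases the sum of any $f\in\F$ by $f(M_0)$. These $5K$ matchings are distinct, because the edges of $M_0$ that one of them omits determine its triple.

Draw independent uniform permutations $\pi_1,\dots,\pi_n\in S_{2m}$. Let $M_i=\pi_iM_0$ and $R=(M_i)_i$, and give $M_i$ the images of the $K$ switches under $\pi_i$. The matchings in all the switches form $5K$ sequences $R_1,\dots,R_{5K}$, each uniformly distributed in $\Omega^n$. Two of these matchings coincide with probability at most $(5Kn)^2/|\Omega|=o(1)$. By Markov's inequality and the two lemmas, all of the following hold with probability at least $3/4$:
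\begin{itemize}
\item the switches consist of $5Kn$ distinct matchings, forming a set $\mathcal A$;
\item $\Delta(R)=O(m^{-1/2})$ and $\sum_{j}\Delta(R_j)=O(Km^{-1/2})$;
\item $R$ has the rounding property.
\end{itemize}
Fix such an outcome.

\emph{The remaining matchings.}
We next find $\mathcal Q\subseteq\Omega\setminus\mathcal A$ with
\begin{equation}\label{eq:bulk}
\Big|\sum_{M\in\mathcal Q}f(M)-(N-N_1)\E f\Big|=O(Knm^{-1/2})\,\|f\|_1\qquad\text{for all }f\in\F .
\end{equation}
If $N-N_1\le d$, take $\mathcal Q=\emptyset$. Otherwise let $p=(N-N_1)/|\Omega\setminus\mathcal A|\le1/2$. Apply Fact~\ref{fact:gs}, with all weights equal to $p$, to the unit vectors $k(M,\cdot)/\sqrt D$ for $M\notin\mathcal A$. A union bound over $M'\in\Omega$ gives a set $\mathcal Q$ with
\[
\max_{M'}\Big|\sum_{M\in\mathcal Q}k(M,M')-p\sum_{M\notin\mathcal A}k(M,M')\Big|=O\big(D\sqrt{\log|\Omega|}\big)=O(n).
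\]
Multiplying by $f(M')$ and averaging shows that $\sum_{\mathcal Q}f$ is within $O(n)\|f\|_1$ of
\[
p\sum_{\Omega\setminus\mathcal A}f=(N-N_1)\E f-p\Big(\sum_{\mathcal A}f-5Kn\,\E f\Big).
\]
The last bracket is $O(Knm^{-1/2})\|f\|_1$, which proves \eqref{eq:bulk}.

\emph{Setting the switches.}
Let $\mathcal O\subset\mathcal A$ consist of the $2Kn$ matchings in the off states, and define
\[
\ell(f)=N\,\E f-\sum_{\mathcal Q}f-\sum_{\mathcal O}f .
\]
By Lemma~\ref{lem:lattice}(ii), $\ell$ is integer-valued on $\F_\Z$. Since $N_1=2Kn+Kn/2$, the bounds above give
\[
\Big|\ell(f)-\frac K2\sum_if(M_i)\Big|=O(Knm^{-1/2})\|f\|_1=O(Km^{-1/2})\sum_i|f(M_i)| .
\]
The second step uses $\Delta(R)\le1/2$. By the Hahn--Banach theorem, $\ell(f)=\sum_ix_if(M_i)$ for some real numbers $x_i=K/2+O(Km^{-1/2})$. Rounding gives integers
\begin{equation}\label{eq:z}
z_i=K/2+O(Km^{-1/2})
\end{equation}
with $\ell(f)=\sum_iz_if(M_i)$ on $\F$. In particular, $0\le z_i\le K$.

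For each $i$, turn on the first $z_i$ switches of $M_i$ and leave the others off. Let $\mathcal P$ be the union of $\mathcal Q$ and the chosen states. Then
\[
\sum_{\mathcal P}f=\sum_{\mathcal Q}f+\sum_{\mathcal O}f+\sum_iz_if(M_i)=N\,\E f
\]
for all $f\in\F$, which is \eqref{eq:design}.
\end{proof}

\subsection{Sampling and rounding}\label{sec:lemmas}

The first proof follows Talagrand's approach to embedding subspaces of $L_1$~\cite{Tal90}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For $f\in\F$ with $\|f\|_1\le1$, the reproducing property gives
\[
\Big|\sum_i\varepsilon_if(M_i)\Big|\le\max_{M\in\Omega}\Big|\sum_i\varepsilon_ik(M,M_i)\Big|.
\]
By \eqref{eq:kernel} and Fact~\ref{fact:emp}, the expectation of $\Delta(R)$ is $O\big(\sqrt{D\log|\Omega|/n}+D\log|\Omega|/n\big)$. This is $O(m^{-1/2})$, since $n\ge mD\log|\Omega|$.
\end{proof}

The rounding lemma is proved by solving a dual decoding problem: recover $\theta\in\F$ modulo $1$ from noisy values on $R$. One block of $n_0$ samples predicts most values of $\theta$, by the Occam argument~\cite{BEHW87}. Symmetry allows a majority over blocks to predict all of them, an idea suggested by work on Reed--Muller codes~\cite{AS23}. The trade relations then remove the ambiguity modulo $1$, as the short relations do in~\cite{KLP17}. The passage from decoding to short vectors in lattice cosets uses arguments from~\cite{CDLP13,Ban95}, which we reproduce.

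\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $\eta=1/100$, $\beta=1/64$ and $\sigma=\eta/(2\sqrt{\log n})$. Below, $\equiv$ means coordinatewise congruence modulo $1$. For a sequence $Q$ of matchings, $\theta|_Q$ is the vector of values of $\theta$ along $Q$.

\emph{Step 1: one block.}
Call $Q\in\Omega^{n_0}$ \emph{faithful} if every $\theta\in\F$ with $\tor\theta\le2\eta$ on $Q$ has $\tor\theta\le4\eta$ on all but a fraction $\beta$ of $\Omega$. We claim that a random $Q$ is faithful with probability $1-o(1)$.

Expand $\theta$ in the basis of Lemma~\ref{lem:lattice}(i). Reduce the coefficients modulo $1$ and round them down to multiples of $1/\lceil d/\eta\rceil$. Modulo $1$, this changes each value by at most $\eta$, and it produces one of $e^{O(md)}$ functions. If $Q$ is not faithful, one of these functions is within $3\eta$ of $\Z$ on $Q$, yet farther than $3\eta$ on a fraction at least $\beta$ of $\Omega$. This has probability at most $e^{O(md)}(1-\beta)^{n_0}$, which is $o(1)$ for large $C_0$.

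\emph{Step 2: the errors of one block.}
Let $Q$ be faithful. Define
\[
H_Q=\{\theta\in\F:\theta|_Q\equiv0\},\qquad Z_Q=\{M:\theta(M)\notin\Z\text{ for some }\theta\in H_Q\}.
\]
Draw $\theta$ from the Haar measure of the compact group $H_Q/\F_\Z$. For $M\in Z_Q$, the value $\theta(M)$ modulo $1$ is uniform on a nontrivial closed subgroup of $\R/\Z$. So $\tor{\theta(M)}>4\eta$ with probability at least $1/2$. Faithfulness then gives $|Z_Q|\le2\beta|\Omega|$.

The group $G_Q=\{\theta|_Q:\theta\in\F\}+\Z^{n_0}$ is closed, because $\F$ is rational. For $u\in[-\eta,\eta]^{n_0}$, let $s(u)$ be the lexicographically least point of $(u+G_Q)\cap[-\eta,\eta]^{n_0}$. This Borel function depends only on the coset of $u$. Define
\[
B(Q,u)=\{M:\tor{\theta(M)}>4\eta\text{ for some }\theta\in\F\text{ with }\theta|_Q\equiv u-s(u)\}.
\]
Functions $\theta$ with $\theta|_Q\equiv u-s(u)$ exist, and each is within $2\eta$ of $\Z$ on $Q$. Any two differ by an element of $H_Q$, so they agree modulo $1$ outside $Z_Q$. Thus $|B(Q,u)|\le3\beta|\Omega|$. If $Q$ is not faithful or $u$ lies outside the cube, set $B(Q,u)=\Omega$.

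\emph{Step 3: a majority of blocks.}
Let $Q$ be uniform, and let $u$ have independent $\mathcal N(0,\sigma^2)$ entries. For $\pi\in S_{2m}$ we have $G_{\pi Q}=G_Q$, and so $B(\pi Q,u)=\pi B(Q,u)$. The probability that $M\in B(Q,u)$ is therefore the same for every $M$. It is at most $3\beta+o(1)\le1/16$.

Split $R$ into blocks $Q_1,\dots,Q_T$, and split $u\in\R^n$ into corresponding blocks $u_1,\dots,u_T$. Call $u$ \emph{good} if $\|u\|_\infty\le\eta$ and every $M\in\Omega$ lies in fewer than $T/2$ of the sets $B(Q_j,u_j)$. Let $\mu$ be the Gaussian measure on $\R^n$ with covariance $\sigma^2I$. The blocks are independent, so for random $R$ and $u\sim\mu$,
\[
\Pr[u\text{ is not good}]\le2/n+|\Omega|\,2^T16^{-T/2}=o(1).
\]
With probability $1-o(1)$ over $R$, the good vectors thus have $\mu$-measure at least $5/6$. Fix such an $R$, and let $V=\{\theta|_R:\theta\in\F\}\subseteq\R^n$.

\emph{Step 4: lifting from $\R/\Z$ to $\R$.}
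Suppose that $u,u'$ are good and that $\theta\in\F$ satisfies $\theta|_R\equiv u-u'$. Given $M$, choose $j$ such that $M$ lies in neither $B(Q_j,u_j)$ nor $B(Q_j,u_j')$. Since $u_j-u_j'\in G_{Q_j}$, the two vectors have the same representative $s$. Pick $\theta'\in\F$ with $\theta'|_{Q_j}\equiv u_j'-s$. Then $(\theta+\theta')|_{Q_j}\equiv u_j-s$, so both $\theta'(M)$ and $(\theta+\theta')(M)$ are within $4\eta$ of $\Z$. Hence $\tor{\theta(M)}\le8\eta$ for every $M$.

Write $\theta=a+\varphi$, with $a$ integer-valued and $|\varphi|\le8\eta$. The left side of any trade relation for $a$ is an integer of modulus at most $48\eta<1$, so it vanishes. By Lemma~\ref{lem:lattice}(iii), $a\in\F$, and therefore $\varphi\in\F$. The integer vector $\varphi|_R-(u-u')$ has entries of modulus at most $10\eta$, so it is zero. We have shown that
\begin{equation}\label{eq:decode}
u,u'\text{ good and }u-u'\in V+\Z^n\quad\Longrightarrow\quad u-u'\in V .
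\end{equation}

Now take $u=u'$. If $\theta|_R\equiv0$, then every integer multiple of $\theta$ is everywhere within $8\eta$ of $\Z$. This forces $\theta\in\F_\Z$. Thus
\begin{equation}\label{eq:generate}
V\cap\Z^n=\{f|_R:f\in\F_\Z\}.
\end{equation}

\emph{Step 5: short vectors in every coset.}
Let $P$ be the orthogonal projection onto $V^\perp$. Since $V$ is rational, $L=\Z^n\cap V^\perp$ and $L^*=P\Z^n$ are dual lattices in $V^\perp$. Let $\mathcal G$ be the set of $u$ for which both $u$ and $-u$ are good, so that $\mu(\mathcal G)\ge2/3$.

The translates $\mathcal G+y$ with $y\in L^*$ are disjoint, by \eqref{eq:decode} and the inclusion $L^*\subseteq(V+\Z^n)\cap V^\perp$. Because $\mathcal G$ is symmetric,
\[
\mu(\mathcal G+y)=e^{-\|y\|^2/2\sigma^2}\int_{\mathcal G}\cosh(u\cdot y/\sigma^2)\,d\mu(u)\ge\tfrac23e^{-\|y\|^2/2\sigma^2}.
\]
Summing over $y$ gives $\sum_{y\in L^*}e^{-\|y\|^2/2\sigma^2}\le3/2$. By Poisson summation, there is a constant $c>0$ such that for every $w\in V^\perp$,
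\[
g(w):=\sum_{\xi\in L+w}e^{-2\pi^2\sigma^2\|\xi\|^2}=c\sum_{y\in L^*}e^{-\|y\|^2/2\sigma^2}\cos(2\pi\,y\cdot w)\in[c/2,\,3c/2].
\]
Draw $\xi\in L+w$ with probability proportional to its summand. Completing the square gives, for $t\in V^\perp$,
\[
\E\,e^{4\pi^2\sigma^2\,t\cdot\xi}=e^{2\pi^2\sigma^2\|t\|^2}\,\frac{g(w-t)}{g(w)}\le3e^{2\pi^2\sigma^2\|t\|^2}.
\]
Take $t$ to be $\pm r$ times the projection of the $i$th coordinate vector. Markov's inequality gives $\Pr[|\xi_i|>r]\le6e^{-2\pi^2\sigma^2r^2}$. With $r=\sigma^{-1}\sqrt{\log n}=O(m)$, a union bound shows that $L+w$ contains a vector of supremum norm at most $r$.

Finally, let $x$ be as in the lemma. By \eqref{eq:generate}, $x$ defines an integer-valued functional on $V\cap\Z^n$. That sublattice is a direct summand of $\Z^n$, so the functional is also represented by some $z^0\in\Z^n$. Then $w=z^0-x\in V^\perp$. Choose a short $\xi\in L+w$ and put $z=x+\xi$. This vector is integral, and $z-x\in V^\perp$, as required.
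\end{proof}

\section{Variance of the estimator}\label{sec:variance}

\begin{proof}[Proof of Theorem~\ref{thm:variance}(a)]
Let $\ket{\phi_{M,b}}$ be the $2^m$ basis states of the matching $M$. Define
\[
\ket{w_{M,b}}=\ket{\phi_{M,b}}\otimes\ket{\phi_{M,b}}\otimes\overline{\ket{\phi_{M,b}}},\qquad
W_M=\sum_b\ket{w_{M,b}}\bra{w_{M,b}},\qquad W=\E_MW_M .
\]
For a pure state $\ket\psi$, let $\ket\Psi$ be the tensor product of $\ket\psi$ with the vectorization of $\mathcal M^{-1}(H)$. Conditional on $M$, the second moment $\E|\hat h|^2$ equals $\bra\Psi W_M\ket\Psi$. It is therefore enough to find an exact set $\mathcal P$ whose average of $W_M$ lies between $(1\pm O(m^{-1/2}))W$ in the semidefinite order. Mixed states follow by linearity. Variances follow on replacing $H$ by $H-\Tr[H\rho]I$.

Work on the range of $W$. The nonzero eigenvalues of $W^{-1/2}W_MW^{-1/2}$ are those of the Gram matrix with entries $\bra{w_{M,b}}W^{-1}\ket{w_{M,b'}}$. The operator $W$ commutes with $U\otimes U\otimes\overline U$ whenever $U$ permutes the Majorana operators up to signs. Among these unitaries are the $\Gamma_S$ with $S$ closed under $M$. They act on the different $\ket{w_{M,b}}$ by different characters, so the Gram matrix is diagonal. The same group is transitive on the states $\ket{\phi_{M,b}}$ up to phase, so all diagonal entries, for all $M$, equal one number $\kappa$. Hence
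\[
2^m\kappa=\E_M\Tr[W^{-1}W_M]=\operatorname{rank}W\le8^m,
\]
and $W^{-1/2}W_MW^{-1/2}\preceq dI$.

We have $n/d=\Theta(m^2\log m)$. By Fact~\ref{fact:chernoff}, with probability $1-o(1)$, the sum of $W_M$ along each of the sequences $R_1,\dots,R_{5K}$ of Section~\ref{sec:upper} lies between $(1\pm m^{-1/2})nW$. Add this to the conditions imposed there.

Let $N$ be the least multiple of $N_0$ that is at least $N_1$. Then $N\le N_1+d\le m^44^m$, and $\mathcal Q=\emptyset$. By \eqref{eq:z}, for all but $O(Km^{-1/2})$ indices $r\in[K]$, the $r$th switch is in the same state for every $M_i$. So $\mathcal P$ consists of $\frac52K+O(Km^{-1/2})$ complete sequences $R_j$, together with parts of $O(Km^{-1/2})$ others. Since each $W_M$ is positive semidefinite, $\sum_{M\in\mathcal P}W_M$ lies between $(1\pm O(m^{-1/2}))NW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}(b)]
Let $S,S'$ be disjoint sets of sizes $2k$ and $2k'$. The expected product of the estimators of $\Gamma_S$ and $\Gamma_{S'}$ is
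\[
(\lambda_k\lambda_{k'})^{-1}\Pr[S\text{ and }S'\text{ are closed}]\,\Tr[\rho\,\Gamma_S\Gamma_{S'}].
\]
By polarization, equality of all second moments forces this probability to take its value under $\Omega$. With the convention $(-1)!!=1$, it follows that
\[
N\cdot\frac{(2k-1)!!\,(2k'-1)!!\,(2m-2k-2k'-1)!!}{(2m-1)!!}\in\Z .
\]

Let $p<2m$ be an odd prime not dividing $2m+1$. If $p>m$, take $k=(p-1)/2$ and $k'=0$. Every factor in the numerator of the fraction is then less than $p$, so $p$ divides $N$.

If $p\le m$, take $k=k'=(p-1)/2$. The fraction becomes
\[
\frac{((p-2)!!)^2}{(2m-1)(2m-3)\cdots(2m-2p+3)} .
\]
The factors of the denominator, together with $2m+1$, are $p$ consecutive odd numbers. So $p$ divides the denominator and again divides $N$. By the prime number theorem, the product of all these primes is $e^{(2-o(1))m}$.
\end{proof}

\section{Depth of the measurement circuits}\label{sec:depth}

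Qubit $i$ carries $\gamma_{2i-1}$ and $\gamma_{2i}$, and \emph{cut} $i$ separates qubits $i$ and $i+1$. A Clifford matchgate across a cut can permute the four Majorana operators on its two qubits arbitrarily, up to signs that only relabel outcomes. To measure a matching, it suffices to bring the two ends of every edge onto the same qubit. We do so with a variant of odd--even transposition sort.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
The \emph{sorting gate} at cut $i$ arranges its four operators in the following order.
\begin{enumerate}
\item First come those whose partners lie to the left of the two qubits, with the farthest partner first.
\item Next come those matched among the four, with partners adjacent.
\item Last come those whose partners lie to the right, with the farthest partner last.
\end{enumerate}
The first two operators go to qubit $i$. Layer $\tau=1,2,\dots$ consists of sorting gates at all cuts $i\equiv\tau\pmod2$. We choose the gates of a layer from left to right, updating the matching after each choice.

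For $i\le j$, let $w(i,j)$ count the edges that cross both cut $i$ and cut $j$. It is zero if $i\le0$ or $j\ge m$. Only gates at cuts $i$ and $j$ can change $w(i,j)$, and $w(i,i)$ is always even. Write $w'$ for the counts after a gate.

Let $i<j$. Of the four operators at cut $i$, exactly $w(i+1,j)-w(i-1,j)$ have partners beyond cut $j$, and these are placed last. This and its mirror image give
\begin{align}
w'(i,j)&=\max\{w(i-1,j),\,w(i+1,j)-2\}&&\text{for the gate at }i,\label{eq:left}\\
w'(i,j)&=\max\{w(i,j+1),\,w(i,j-1)-2\}&&\text{for the gate at }j.\label{eq:right}
\end{align}

For the cut at which the gate acts, put $t=w(i-1,i+1)$. Of the four operators, $a=w(i-1,i-1)-t$ have partners to the left and $b=w(i+1,i+1)-t$ have partners to the right. After sorting, the number of edges that touch these operators and cross cut $i$ is $a-2$ if $a\ge3$, is $b-2$ if $b\ge3$, is $1$ if $a=b=1$, and is $0$ otherwise. Therefore
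\begin{equation}\label{eq:diag}
w'(i,i)\le\max\{w(i-1,i+1)+1,\ w(i-1,i-1)-2,\ w(i+1,i+1)-2\}.
\end{equation}

We claim that after $\tau$ layers,
\begin{equation}\label{eq:invariant}
w(i,j)\le\max\{0,\ 2\lfloor m/2\rfloor-2\tau-(j-i)\}\qquad\text{whenever }i\equiv j\equiv\tau\pmod2 .
\end{equation}
For $\tau=0$ and $0<i\le j<m$, we have $w(i,j)\le2\min\{i,m-j\}\le m-(j-i)$. The middle expression and $j-i$ are both even, so $m$ may be replaced by $2\lfloor m/2\rfloor$.

For the inductive step, let $0<i\le j<m$ have the parity of $\tau+1$. If $i<j$, then \eqref{eq:left} and \eqref{eq:right} bound the new value of $w(i,j)$ by
\[
\max\{w(i-1,j+1),\ w(i+1,j+1)-2,\ w(i-1,j-1)-2,\ w(i+1,j-1)-4\}.
\]
By induction, each term satisfies the bound \eqref{eq:invariant} for $\tau+1$. If $i=j$, then \eqref{eq:diag} gives that bound plus one. The bound and $w'(i,i)$ are both even, so the extra one can be dropped. This proves the claim.

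After $\lfloor m/2\rfloor$ layers, no edge crosses any cut of that parity. The line has split into pieces of at most two qubits, and one more layer completes the circuit.

For the converse, let $P$ be a Hermitian Pauli operator. In an exact ensemble, its eigenvalue under $\mathcal M$ equals
\[
2^{-m}\,\E_U\sum_b\bra bUPU^\dagger\ket b^2 .
\]
The operators $X_1$ and $X_m$ are odd Majorana monomials, so their eigenvalues vanish. Their product is even, so its eigenvalue is positive. Hence some circuit $U$ in the ensemble has a state $U^\dagger\ket b$ in which $\langle X_1\rangle=\langle X_m\rangle=0$ but $\langle X_1X_m\rangle\ne0$.

Since $\ket b$ is a product state, the light cones of qubits $1$ and $m$ under $U$ must meet. Let $U$ have depth $h$. Just before the first gate that touches both cones, they lie within $[1,h]$ and $[m-h+1,m]$. That gate acts on neighboring qubits, so $(m-h+1)-h\le1$. Thus $h\ge\lceil m/2\rceil$.
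\end{proof}

\end{document}
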